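# The Exact Tradeoff Between Accuracy and Dataset Leakage in Locally Private Distributed Online Learning over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed online learning can converge to the exact optimum while giving every record a finite local differential privacy (LDP) budget for all time. However, a stream contains infinitely many records, and this guarantee does not limit what is revealed about them together. We ask how much information about the whole dataset must leak when the model has to be accurate at every round. Consider $m$ learners with a smooth strongly convex objective in dimension $n$, whose worst-case mean-square error is $1+x(t)$ times the nonprivate optimum, with $x$ constant or slowly increasing. We prove that the least worst-case mutual information between the datasets and the first $T$ rounds of messages is

$$
(1+o(1))\,\frac{mn}{2}\int_1^T\frac{dt}{t\,x(t)}
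$$

whenever the integral diverges. The lower bound holds for all interactive protocols. A gradient-tracking algorithm attains it on every strongly connected directed graph while meeting any prescribed LDP budgets. If the integral converges, the lifetime leakage can be made arbitrarily small. If it diverges, there are instances on which an explicit test distinguishes a learner's dataset from an independent copy with probability one.

## I. Introduction

Distributed online learning lets several data holders train one model on streams that they keep locally. Their messages still depend on these streams, so differential privacy is commonly imposed on the messages. Chen and Wang [1] gave a gradient-tracking algorithm for directed graphs that combines exact convergence with a finite LDP budget over an infinite horizon. Their mean-square error bound is $O(t^{-\beta})$ with $\beta<1/2$. Later work uses quantization to obtain almost sure convergence with infinite-horizon privacy [2].

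The budget in [1] compares datasets that differ in one record. A learner that releases each bounded record once with Laplace noise also has a finite budget, yet the information it discloses grows linearly with time. This suggests a different question. *Can exact online learning leak only a finite amount about all records together, and how does the unavoidable leakage depend on the convergence rate?*

We measure leakage by the mutual information between the datasets and the messages, with the data distributions held fixed. This counts what is revealed about the particular sample and excludes what is learned about the population. The measure has been studied for a single training run in classification [3]–[5], and it and its conditional variant have been studied in stochastic convex optimization [6], [7]. Per-record information constraints are treated in [8].

The closest result is that of Barnes and Özgür [9]. They bound the Fisher information of a distributed transcript by its mutual information with the samples, with an optimal constant for Gaussian data. All of these results concern one sample size. In fixed dimension, a single estimate at the $1/t$ rate needs only bounded leakage. Such bounds cannot simply be added over time, because the datasets are nested. Logarithmic information costs are also known for streaming algorithms [10], but they concern the memory needed to compute one final answer.

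In this work, we determine the leakage of the entire trajectory, including its leading constant. The contributions are as follows.

- We show that the algorithm of [1] has finite lifetime leakage about the whole dataset. This property does not follow from its LDP guarantee.
- We prove the tradeoff stated in the abstract, with matching upper and lower bounds. Neither the directed graph nor the LDP requirement changes the leading constant.
- We allow each learner its own allowance. If learner $i$ may leak $(b_i+o(1))\ln T$ nats by round $T$, the optimal asymptotic error is
$$
\frac{\kappa^2}{m^2\mu^2t}\sum_{i=1}^m\Big(1+\frac{n}{2b_i}\Big),
$$
where $\kappa^2$ bounds the gradient variance and $\mu$ is the strong convexity constant.
- We obtain a dichotomy. For every $s>0$, error $O((\ln t)^{1+s}/t)$ is compatible with arbitrarily small lifetime leakage. Error $O((\ln t)/t)$ forces perfect identification of the datasets on some instances, however small the LDP budgets are.

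Several tools come from earlier work. Kalman-filter test channels and entropy-power recursions are used in sequential rate-distortion theory [11], [12]. The Beta-prior identity and the correlation test are fingerprinting ideas [13], [14]. Mutual information is used to control adaptive data reuse in [15], [16], and noisy gradients are compared with predicted gradients in [17]. Our tracker has the recursive-momentum form of [18], with noise scaled to the step length as in [19].

Sec. II formulates the problem. Sec. III examines the algorithm of [1] and presents ours. Secs. IV and V analyze its accuracy and privacy. Sec. VI proves optimality, and Sec. VII concludes.

## II. Preliminaries and Problem Statement

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|Z\|_{\mathbb E}=(\mathbb E\|Z\|^2)^{1/2}$. Mutual information $I$, differential entropy $h$, and relative entropy $\mathrm{KL}$ are in nats. The letter $c$ denotes a positive constant that may change between occurrences. It may depend on the class constants and design parameters, but not on time or on the instance. For $x:[1,\infty)\to(0,\infty)$, let

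$$
\Phi_x(T)=\int_1^T\frac{dt}{t\,x(t)}.
$$

We repeatedly use the following fact. Shifting $\mathcal N(0,\nu^2I_n)$, or a vector of independent $\mathrm{Lap}(\nu)$ variables, by $u$ gives relative entropy at most $\|u\|^2/(2\nu^2)$.

### B. Network model

**Assumption 1.** The $m\ge2$ learners communicate in synchronous rounds over a strongly connected directed graph. As in [1], they know $m$ and have distinct labels.

In round $t\ge1$, learner $i$ receives a record $\xi_{i,t}\sim\mathcal P_i$. All records are independent. We write $\mathcal D_i=(\xi_{i,t})_{t\ge1}$.

A *protocol* is any rule under which each message is a measurable function of the sender's records so far, its received messages, and its private randomness. The learners' private random variables are independent of each other and of the data. The transcript $Y_t$ consists of all messages through round $t$. The *published model* $\hat\theta_t$ is a function of $Y_t$. In [1], any learner's transmitted noisy parameter can play this role.

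### C. Local differential privacy and dataset leakage

**Definition 1** ([1]). Learner $i$ is $\epsilon_i$-LDP if, for every fixed sequence of incoming messages, changing one of its records changes the probability of any event concerning its outgoing messages by a factor of at most $e^{\epsilon_i}$.

**Definition 2.** For fixed distributions $\mathcal P_1,\dots,\mathcal P_m$, the individual and total *dataset leakages* are

$$
\Lambda_i(T)=I(\mathcal D_i;Y_T),\qquad
\Lambda(T)=I(\mathcal D_1,\dots,\mathcal D_m;Y_T).
$$

To interpret this definition, suppose an adversary knows the distributions and the transcript. It must decide whether a candidate dataset is $\mathcal D_i$ or an independent copy. By Pinsker's inequality, its true-positive rate exceeds its false-positive rate by at most $\sqrt{\Lambda_i(T)/2}$.

**Lemma 1.**

1. The datasets are conditionally independent given $Y_T$. If the distributions are themselves drawn independently, the same holds for the pairs $(\mathcal P_i,\mathcal D_i)$. For fixed distributions, $\Lambda=\sum_i\Lambda_i$ and $\Lambda_i(T)=I(\mathcal D_i;Y_T\mid\mathcal D_{-i})$.
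2. Suppose that, given the data and the past transcript, the learners' next releases are independent, and each learner's release has a law $P_i$ depending only on the past and its own data. Let $Q_i$ be any law depending only on the past and the fixed distributions. Then this step increases $\Lambda_i$ by at most $\mathbb E\,\mathrm{KL}(P_i\|Q_i)$.

*Proof.* Include each learner's private randomness, and its distribution if random, in its input. The inputs are independent. Each message is a function of one input and the preceding transcript, so conditioning on it preserves conditional independence. The identities follow from the chain rule.

For part 2, condition on $\mathcal D_{-i}$ and the past. Mutual information is at most the expected relative entropy to any reference law that does not depend on $\mathcal D_i$. Take the reference $Q_i\otimes\bigotimes_{j\ne i}P_j$. ∎

### D. Distributed online learning

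For a loss $l$, define

$$
f_i(\theta)=\mathbb E\,l(\theta,\xi_{i,1}),\qquad
f_{i,t}(\theta)=\frac1t\sum_{s=1}^t l(\theta,\xi_{i,s}),\qquad
F=\frac1m\sum_i f_i.
$$

Let $e_{i,t}=\nabla f_{i,t}-\nabla f_i$ be the sampling error. The learners seek $\theta^*=\arg\min_\Theta F$, where $\Theta\subset\mathbb R^n$ is the closed ball of radius $B$ about the origin. We take $\hat\theta_t\in\Theta$ without loss of generality.

**Assumption 2.** On $\Theta$:

1. $F$ is $\mu$-strongly convex, with $\mu>0$.
2. For every $\xi$, the gradient $\nabla l(\cdot,\xi)$ is $L$-Lipschitz and has norm at most $c_l$.
3. $\mathbb E\|\nabla l(\theta^*,\xi_{i,1})-\nabla f_i(\theta^*)\|^2\le\kappa^2$ for every $i$, with $\kappa>0$.

These conditions follow [1]. We restrict them to a ball because strong convexity and bounded gradients cannot both hold on $\mathbb R^n$. We assume $L\ge\mu$, $B\ge\kappa/\mu$, and $c_l\ge\kappa+\mu B$, so that the class contains the quadratic instances of Sec. VI.

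Taking suprema over all instances satisfying Assumption 2, let

$$
\mathcal E(t)=\sup\mathbb E\|\hat\theta_t-\theta^*\|^2,\qquad
\bar\Lambda_i(T)=\sup\Lambda_i(T),\qquad
\bar\Lambda(T)=\sup\Lambda(T).
$$

Our goal is the optimal tradeoff between these quantities.

An iterate depends on the data, so the variance formula for a sample mean does not apply to $e_{i,t}$ at that iterate. We use the following substitute, in the manner of [15].

**Lemma 2.** If a random vector $\theta$ takes values in a set on which $\|\nabla l\|\le c_l$, then

$$
\mathbb E\|e_{i,t}(\theta)\|^2\le\frac{4nc_l^2}{t}\big(1+I(\mathcal D_i;\theta)\big).
$$

*Proof.* For deterministic $\theta$, each coordinate $Z$ of $e_{i,t}(\theta)$ is sub-Gaussian with variance proxy $c_l^2/t$. Hence $\mathbb E\exp(tZ^2/(4c_l^2))\le\sqrt2$. Apply the Donsker–Varadhan inequality to the joint law of $(\mathcal D_i,\theta)$ and the product of its marginals, and sum over coordinates. ∎

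## III. Online Gradient Tracking with Minimal Leakage

### A. The existing LDP gradient tracker has finite leakage

With time indexed from one, the algorithm of [1] transmits $s_{i,t}+\zeta_{i,t}$ and $\theta_{i,t}+\vartheta_{i,t}$, and updates

$$
\begin{aligned}
s_{i,t+1}&=(1+C_{ii})s_{i,t}+\sum_{j\ne i}C_{ij}(s_{j,t}+\zeta_{j,t})+\lambda_t\nabla f_{i,t}(\theta_{i,t}),\\
\theta_{i,t+1}&=(1+R_{ii})\theta_{i,t}+\sum_{j\ne i}R_{ij}(\theta_{j,t}+\vartheta_{j,t})-\frac{s_{i,t+1}-s_{i,t}}{m[z_{i,t}]_i}.
\end{aligned}\tag{1}
$$

Here $\lambda_t=\lambda_0t^{-v}$ with $v>0$. The noises have independent Laplace coordinates, with scales proportional to $t^{-\varsigma_{i,\zeta}}$ and $t^{-\varsigma_{i,\vartheta}}$. The gains $1/(m[z_{i,t}]_i)$ are deterministic and bounded [1, Lemma 3]. We take deterministic initial values and $C_{ii},R_{ii}\in(-1,0)$.

**Theorem 1.** Suppose Assumption 2(2) holds on $\mathbb R^n$ and $v>\max_i\{\varsigma_{i,\zeta},\varsigma_{i,\vartheta}\}$. Then (1) satisfies $\sup_T\Lambda(T)<\infty$. No convexity is required.

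*Proof.* See Appendix A.

The reason is that (1) averages all past gradients. Their sampling fluctuation is of order $\lambda_t/\sqrt t$, and its squared ratio to the noise scale is summable. We next design a tracker that obtains the best accuracy for any given leakage.

### B. Leakage-optimal design

Call $x:[1,\infty)\to(0,\infty)$ *admissible* if $x(t)$ is nondecreasing and $x(t)/t^{0.01}$ is nonincreasing. Constants are admissible. So are positive powers of $\ln t$, after modification on a bounded interval.

Learner $i$ chooses an admissible $x_i$ and a number $\nu_i>0$. Stage $k\ge k_0:=m+1$ begins in round $t_k=k^2$. Set $J_{i,k_0-1}=0$ and, for $k\ge k_0$,

$$
J_{i,k}=\frac{t_k}{1+x_i(t_k)},\qquad
a_{i,k}=\frac{t_k(J_{i,k}-J_{i,k-1})}{J_{i,k}(t_k-J_{i,k-1})},\qquad
\sigma_{i,k}^2=\frac{\kappa^2x_i(t_k)}{n\,a_{i,k}t_k}.\tag{2}
$$

The number $J_{i,k}$ is the effective sample size of learner $i$'s tracker.

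---

**Algorithm 1: Leakage-optimal LDP gradient tracking (learner $i$)**

Initialize $\theta_{k_0-1}=\theta_{k_0}=0$, $y_{i,k_0-1}=0$, and $\lambda=\mu/L^2$. For $k=k_0,k_0+1,\dots$:

1. Set $\ell_k=\|\theta_k-\theta_{k-1}\|+k^{-2}$. Independently draw $N_{i,k}\sim\mathcal N(0,\sigma_{i,k}^2I_n)$, $\zeta_{i,k}\sim\mathrm{Lap}(\nu_ik^{-3/4})^{\otimes n}$, and $\vartheta_{i,k}\sim\mathrm{Lap}(\nu_i\ell_kk^{-1/4})^{\otimes n}$.
2. Form a noisy gradient and a noisy gradient difference:
$$
\begin{aligned}
g_{i,k}&=\nabla f_{i,t_k}(\theta_k)+N_{i,k}+\zeta_{i,k},\\
g'_{i,k}&=\nabla f_{i,t_k}(\theta_k)-\nabla f_{i,t_k}(\theta_{k-1})+\vartheta_{i,k}.
\end{aligned}
$$
3. Update the tracker:
$$
y_{i,k}=(1-a_{i,k})(y_{i,k-1}+g'_{i,k})+a_{i,k}g_{i,k}.
$$
4. For $m-1$ rounds, forward all known labeled vectors $y_{j,k}$ to the out-neighbors.
5. With $\Pi_\Theta$ denoting projection, set
$$
\theta_{k+1}=\Pi_\Theta\Big(\theta_k-\frac\lambda m\sum_jy_{j,k}\Big).
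$$

Publish $\hat\theta_t=\theta_k$ for $t_k\le t<t_{k+1}$, and $\hat\theta_t=0$ for $t<t_{k_0}$.

---

By Assumption 1, Step 4 delivers every tracker to every learner before the next stage. All learners therefore hold the same $\theta_k$.

**Remark 1.** The Gaussian noise determines the tradeoff. The Laplace noises provide pure LDP and affect only lower-order terms. Gradient differences can be released accurately at a summable cost, because their sampling error scales with the step length. This lets each learner filter its own noise without estimating a Hessian.

## IV. Online Learning Accuracy Analysis

### A. Supporting lemmas

We omit the learner index when it is fixed, and abbreviate $e_{i,t_k}$ to $e_k$.

**Lemma 3.** For $k\ge k_0$,

$$
\frac1k\le a_k\le\frac ck,\qquad
0\le1-a_k\le\Big(1-\frac1k\Big)^{1.98},\qquad
\frac{x(t_k)}{ck}\le\sigma_k^2\le ck^{-0.98}.
$$

*Proof.* We have $a_{k_0}=1$, which settles $k=k_0$. For $J(t)=t/(1+x(t))$, the ratio $J(t)/t$ is nonincreasing and $J(t)/t^{0.99}$ is nondecreasing. Thus, for $k>k_0$,

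$$
(1-1/k)^2\le J_{k-1}/J_k\le(1-1/k)^{1.98}.
$$

By (2),

$$
1-a_k=\frac{J_{k-1}(t_k-J_k)}{J_k(t_k-J_{k-1})}\in\Big[0,\frac{J_{k-1}}{J_k}\Big],
\qquad a_k\le\frac2k\Big(1+\frac1{x(1)}\Big).
$$

These give the bounds on $a_k$. The bounds on $\sigma_k$ follow from (2) and $x(t_k)\le x(1)k^{0.02}$. ∎

The leading part of the tracking error is the following linear filter. Let $X_k=e_k(\theta^*)$ and

$$
w_k^0=(1-a_k)w_{k-1}^0+a_k(X_k+N_k),\qquad w^0_{k_0-1}=0.
$$

**Lemma 4.** For $k\ge k_0$,

$$
\|w_k^0\|_{\mathbb E}^2\le\frac{\kappa^2}{J_k},\qquad
\|t_kX_k-J_{k-1}w_{k-1}^0\|_{\mathbb E}^2\le\kappa^2(t_k-J_{k-1}).
$$

*Proof.* Both vectors are linear combinations, with deterministic scalar coefficients, of independent centered sample gradients and Gaussian noises. Their second moments are nondecreasing in the gradient variance, so we may suppose that this variance equals $\kappa^2$.

Put $S_k=t_kX_k$, $\hat S_k=J_kw_k^0$, and $\gamma_k=(J_k-J_{k-1})/(t_k-J_{k-1})$. Then

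$$
\hat S_k=(1-\gamma_k)\hat S_{k-1}+\gamma_k(S_k+t_kN_k),\qquad
\|t_kN_k\|_{\mathbb E}^2=\frac{\kappa^2(t_k-J_k)}{\gamma_k}.
$$

Suppose $\|S_k-\hat S_{k-1}\|_{\mathbb E}^2=\kappa^2(t_k-J_{k-1})$, which holds at $k_0$. Then

$$
\|S_k-\hat S_k\|_{\mathbb E}^2
=\kappa^2\big[(1-\gamma_k)^2(t_k-J_{k-1})+\gamma_k(t_k-J_k)\big]
=\kappa^2(t_k-J_k).
$$

Adding the independent increment $S_{k+1}-S_k$ completes the induction and proves the second claim.

Since $(1-\gamma_k)J_{k-1}+\gamma_kt_k=J_k$, induction also gives $\mathbb E\langle\hat S_k,S_k\rangle=\kappa^2J_k$. Expanding the last display and using $\|S_k\|_{\mathbb E}^2=\kappa^2t_k$ yields $\|\hat S_k\|_{\mathbb E}^2=\kappa^2J_k$. ∎

**Lemma 5.** Let

$$
\Gamma_k=\sup_{\theta,\theta'\in\Theta}\frac{\|e_k(\theta)-e_k(\theta')\|}{\|\theta-\theta'\|+k^{-2}}.
$$

Then $\|\Gamma_k\|_{\mathbb E}\le ck^{-0.9}$. For arbitrary, possibly data-dependent, $\theta,\theta'\in\Theta$,

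$$
\|e_k(\theta)-e_k(\theta')\|_{\mathbb E}\le ck^{-0.9}\big(\|\theta-\theta'\|_{\mathbb E}+k^{-2}\big).
$$

*Proof.* Take a $k^{-4}$-net of $\Theta$ with at most $ck^{4n}$ points. By Hoeffding's inequality and a union bound, with probability at least $1-k^{-8}$, all pairs of net points satisfy

$$
\|e_k(\theta)-e_k(\theta')\|\le c\,k^{-1}\sqrt{\ln k}\,\|\theta-\theta'\|.
$$

The map $e_k$ is $2L$-Lipschitz, so passing to arbitrary pairs adds at most $ck^{-4}$. Hence $\Gamma_k\le ck^{-0.9}$ on this event. On its complement, $\Gamma_k\le2L$, which contributes at most $ck^{-4}$ to either norm. ∎

### B. Online learning accuracy analysis

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 satisfies

$$
\mathcal E(t)\le\big(1+ct^{-0.1}\big)\frac{\kappa^2}{m^2\mu^2t}\sum_{i=1}^m\big(1+x_i(t)\big).
$$

*Proof.* See Appendix B.

## V. Local Differential-Privacy and Leakage Analysis

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 1 has the following properties.

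1. If $\nu_i\ge8\sqrt n(c_l+L)/\epsilon_i$, learner $i$ is $\epsilon_i$-LDP over the infinite horizon.
2. For every $T$, we have $\bar\Lambda_i(T)\le\frac n2\Phi_{x_i}(T)+c$.

*Proof.* We may suppose that every pair $(g_{i,k},g'_{i,k})$ is released, since all messages are functions of these pairs.

1) Fix the incoming messages and learner $i$'s earlier releases. They determine $\theta_k$ and $\ell_k$. The $\ell_1$-sensitivities of the two queries are at most $2\sqrt n\,c_l/k^2$ and $2\sqrt n\,L\ell_k/k^2$. Adaptive composition of Laplace mechanisms gives the budget

$$
\frac{2\sqrt n}{\nu_i}\sum_{k\ge2}\big(c_lk^{-5/4}+Lk^{-7/4}\big)
\le\frac{8\sqrt n(c_l+L)}{\nu_i}.
$$

The bound extends from finite-horizon events to all events by the monotone class theorem.

2) Define

$$
\begin{aligned}
w_k&=y_k-\nabla f_i(\theta_k),& r_k&=w_k-w_k^0,\\
\Delta_k&=e_k(\theta_k)-e_k(\theta_{k-1}),& \Delta_k^*&=e_k(\theta_k)-X_k.
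\end{aligned}\tag{3}
$$

Appendix B shows that $\|r_k\|_{\mathbb E}+\|\Delta_k^*\|_{\mathbb E}\le ck^{-1.24}$.

We apply Lemma 1(2), with a reference law that uses the same noise distributions as the algorithm. For $g'_k$, center the reference at $\nabla f_i(\theta_k)-\nabla f_i(\theta_{k-1})$. The shift is $\Delta_k$, and $\|\Delta_k\|\le\Gamma_k\ell_k$. The expected relative entropy is therefore at most

$$
\frac{k^{1/2}\,\mathbb E\Gamma_k^2}{2\nu_i^2}\le\frac{ck^{-1.3}}{\nu_i^2}.\tag{4}
$$

For $g_k$, center the reference at $\nabla f_i(\theta_k)+(J_{k-1}/t_k)w_{k-1}$. This is a function of the past releases and the fixed distribution. The shift is

$$
\frac{t_kX_k-J_{k-1}w^0_{k-1}}{t_k}+\Delta_k^*-\frac{J_{k-1}}{t_k}r_{k-1}.
$$

By Lemma 4, its second moment is at most $\kappa^2(t_k-J_{k-1})/t_k^2+ck^{-2.24}$. Adding $\zeta_k$ cannot increase relative entropy. Dividing by $2\sigma_k^2$ and using (2) and Lemma 3 bounds the cost of $g_k$ by

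$$
\frac n2\,\frac{J_k-J_{k-1}}{t_k-J_k}+ck^{-1.24}.\tag{5}
$$

The function $J(t)=t/(1+x(t))$ is locally Lipschitz, with $0\le J'\le1/(1+x)$ almost everywhere. Also, $t-J(t)=tx(t)/(1+x(t))$ is nondecreasing. Consequently,

$$
\sum_{k:\,t_k\le T}\frac{J_k-J_{k-1}}{t_k-J_k}
\le\frac1{x(1)}+\int_1^T\frac{J'(t)\,dt}{t-J(t)}
\le\frac1{x(1)}+\Phi_x(T).
$$

The remaining terms in (4) and (5) are summable. ∎

## VI. Optimality Analysis

The lower bounds use the quadratic family

$$
l(\theta,\xi)=\frac\mu2\|\theta\|^2-\frac\kappa{\sqrt n}\langle\xi,\theta\rangle,\qquad \xi\in\{-1,1\}^n.\tag{6}
$$

The coordinates of learner $i$'s records are independent, with mean vector $p_i\in[-1,1]^n$. Write $\mathbf p=(p_1,\dots,p_m)$. Every such instance satisfies Assumption 2, and

$$
\theta^*=\frac{\kappa}{\mu m\sqrt n}\sum_ip_i.\tag{7}
$$

### A. The exact tradeoff

**Lemma 6.** For each $\eta\in(0,1)$, there are a prior on $\mathbf p$, integer times $\tau_1<\tau_2<\cdots$ with $\tau_{k+1}\le2\tau_k$, and a constant $c_\eta$ with the following property. For every protocol, there are numbers $\tilde x_{i,k}>0$ such that, for all $i$, $k$, and $K$,

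$$
\mathcal E(\tau_k)\ge(1-\eta)\frac{\kappa^2}{m^2\mu^2\tau_k}\sum_{j=1}^m(1+\tilde x_{j,k}),\tag{8}
$$

$$
\mathbb E_{\mathbf p}\Lambda_i(\tau_K)\ge(1-\eta)\frac n2\sum_{k<K}\frac{\ln(\tau_{k+1}/\tau_k)}{\tilde x_{i,k}}-c_\eta.\tag{9}
$$

*Proof.* See Appendix C.

**Theorem 4.** The following statements hold for every protocol, whether or not it is LDP.

1. Let $x$ be positive and nondecreasing, with $\Phi_x(\infty)=\infty$. Then
$$
\mathcal E(t)\le(1+o(1))\frac{\kappa^2(1+x(t))}{m\mu^2t}
\quad\Longrightarrow\quad
\bar\Lambda(T)\ge(1-o(1))\frac{mn}2\Phi_x(T).
$$
2. If $\limsup_T\bar\Lambda_i(T)/\ln T\le b_i$ for numbers $b_i\in(0,\infty)$, then
$$
\limsup_{t\to\infty}t\,\mathcal E(t)\ge\frac{\kappa^2}{m^2\mu^2}\sum_i\Big(1+\frac n{2b_i}\Big).
$$

For any positive LDP budgets, Algorithm 1 attains the first bound when $x$ is admissible, and attains the second for all $b_i$.

*Proof.* 1) By (8), for large $k$,

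$$
\frac1m\sum_i\tilde x_{i,k}\le\frac{1+x(\tau_k)}{(1-\eta)^2}-1\le(1+\eta')x(\tau_k),
$$

where $\eta'=((1-\eta)^{-2}-1)(1+1/x(1))$. By convexity, $\sum_i1/\tilde x_{i,k}\ge m/((1+\eta')x(\tau_k))$. Since $x$ is nondecreasing,

$$
\Phi_x(\tau_{k+1})-\Phi_x(\tau_k)\le\frac{\ln(\tau_{k+1}/\tau_k)}{x(\tau_k)}\le\frac{\ln2}{x(1)}.
$$

Sum (9) over $i$, with $\tau_K\le T<\tau_{K+1}$. This gives

$$
\bar\Lambda(T)\ge\frac{1-\eta}{1+\eta'}\,\frac{mn}2\Phi_x(T)-O(1).
$$

Divide by $\Phi_x(T)$, let $T\to\infty$, and then let $\eta\to0$.

2) Average over $k<K$ with the weights $\pi_k=\ln(\tau_{k+1}/\tau_k)/\ln(\tau_K/\tau_1)$. Jensen's inequality and (9) give

$$
\sum_k\pi_k\tilde x_{i,k}\ge\Big(\sum_k\frac{\pi_k}{\tilde x_{i,k}}\Big)^{-1}\ge\frac{(1-\eta)n}{2b_i}-o(1).
$$

Multiply (8) by $\pi_k\tau_k$ and sum over $k$. Each fixed $\pi_k$ tends to zero, so the upper limit of the left side is at most $\limsup_t t\mathcal E(t)$. Let $\eta\to0$.

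Attainment follows from Theorems 2 and 3, with $x_i=x$ in part 1 and $x_i=n/(2b_i)$ in part 2. ∎

### B. When can the whole dataset stay hidden?

**Theorem 5.** Let $x$ be positive and nondecreasing.

1. If $\Phi_x(\infty)<\infty$, then for all $\delta,\epsilon_1,\dots,\epsilon_m>0$ there is a protocol that is $\epsilon_i$-LDP for each learner and satisfies $\mathcal E(t)=O(x(t)/t)$ and $\sup_T\bar\Lambda(T)\le\delta$.
2. If $\Phi_x(\infty)=\infty$, consider any protocol with $\mathcal E(t)=O(x(t)/t)$. For Lebesgue-almost every $\mathbf p$ in (6) and every $i$, there is a test that distinguishes $\mathcal D_i$ from an independent copy with probability one. It uses only $\mathbf p$, the published models, and the candidate dataset.

*Proof.* See Appendix D.

The following table gives examples of Theorems 4 and 5.

| $x(t)$ for large $t$ | Least worst-case leakage through round $T$ |
|---|---|
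| constant $x>0$ | $\sim\dfrac{mn}{2x}\ln T$ |
| $(\ln t)^s$, $0<s<1$ | $\sim\dfrac{mn}{2(1-s)}(\ln T)^{1-s}$ |
| $\ln t$ | $\sim\dfrac{mn}{2}\ln\ln T$ |
| $(\ln t)^s$, $s>1$ | bounded |

**Remark 2.** The leading constants are minimax over Assumption 2, and we do not claim optimality for each instance. The lower bounds use an eavesdropper who sees every message and learners who have no shared secret keys. Dataset leakage is an average-case measure, which is why Algorithm 1 retains worst-case LDP as well.

## VII. Conclusions

We determined how much a network must reveal about its datasets to keep an accurate model at all times. The optimal leakage is asymptotic to $\frac{mn}{2}\Phi_x(T)$ when this quantity diverges, and an LDP gradient tracker attains it on every strongly connected directed graph. The same integral separates rates at which an entire stream can stay hidden from rates at which it can be identified with certainty. The algorithm of [1] has finite leakage, whereas no algorithm with worst-case error $O(1/t)$ does.

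## Appendix

### A. Proof of Theorem 1

Fix $i$. Define $(\tilde s_t,\tilde\theta_t)$ by learner $i$'s recursion (1), with the same initial values and the actual incoming messages, but with $\nabla f_i(\tilde\theta_t)$ in place of $\nabla f_{i,t}(\theta_{i,t})$. These auxiliary states are functions of $Y_{t-1}$. By Lemma 2,

$$
E_t:=\|e_{i,t}(\tilde\theta_t)\|_{\mathbb E}\le c\sqrt{(1+\Lambda_i(t-1))/t}.
$$

Let $\alpha_t=\|s_{i,t}-\tilde s_t\|_{\mathbb E}$ and $\beta_t=\|\theta_{i,t}-\tilde\theta_t\|_{\mathbb E}$. Let $Z$ bound the gains in (1). The incoming messages cancel when the recursions are subtracted, so

$$
\begin{aligned}
\alpha_{t+1}&\le(1-|C_{ii}|)\alpha_t+\lambda_t(L\beta_t+E_t),\\
\beta_{t+1}&\le(1-|R_{ii}|)\beta_t+Z\big(|C_{ii}|\alpha_t+\lambda_t(L\beta_t+E_t)\big).
\end{aligned}
$$

Put $V_t=\beta_t+2Z\alpha_t$ and $\varrho=\min\{|R_{ii}|,|C_{ii}|/2\}$. Then $V_1=0$ and

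$$
V_{t+1}\le(1-\varrho+3ZL\lambda_t)V_t+3Z\lambda_tE_t.
$$

The first coefficient is eventually at most $1-\varrho/2$, and $\Lambda_i$ is nondecreasing. Unrolling the recursion therefore gives

$$
V_t^2\le ct^{-2v-1}(1+\Lambda_i(t-1)).
$$

Apply Lemma 1(2), with the Laplace noises centered at $(\tilde s_t,\tilde\theta_t)$ as the reference. For $\varsigma=\max\{\varsigma_{i,\zeta},\varsigma_{i,\vartheta}\}$, we obtain

$$
1+\Lambda_i(t)\le\big(1+ct^{-1-2(v-\varsigma)}\big)\big(1+\Lambda_i(t-1)\big).
$$

Since $\Lambda_i(0)=0$ and $v>\varsigma$, the resulting product is bounded. Summing over $i$ completes the proof. ∎

### B. Proof of Theorem 2

We use the notation (3) and write $\bar w_k=m^{-1}\sum_iw_{i,k}$. The tracker update gives

$$
w_k=(1-a_k)(w_{k-1}+\Delta_k+\vartheta_k)+a_k(X_k+\Delta_k^*+N_k+\zeta_k).\tag{10}
$$

Let $u_k=\max_i\|w_{i,k}\|_{\mathbb E}$ and $d_k=\|\ell_k\|_{\mathbb E}\le2B+1$. Lemma 5 and the noise scales give

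$$
\begin{aligned}
\|\Delta_k\|_{\mathbb E}&\le ck^{-0.9}d_k,&
\|\Delta_k^*\|_{\mathbb E}&\le ck^{-0.9}\big(\|\theta_k-\theta^*\|_{\mathbb E}+k^{-2}\big),\\
\|\vartheta_k\|_{\mathbb E}&\le ck^{-1/4}d_k,&
\|\zeta_k\|_{\mathbb E}&\le ck^{-3/4}.
\end{aligned}\tag{11}
$$

*1) The parameter error.* The projection inequality for Step 5 is

$$
\langle\nabla F(\theta_k)+\bar w_k,\theta_{k+1}-\theta^*\rangle
\le\lambda^{-1}\langle\theta_k-\theta_{k+1},\theta_{k+1}-\theta^*\rangle.
$$

Strong convexity and optimality of $\theta^*$ give $\mu\|\theta_{k+1}-\theta^*\|^2\le\langle\nabla F(\theta_{k+1}),\theta_{k+1}-\theta^*\rangle$. Combining these with the Lipschitz property yields

$$
\mu\|\theta_{k+1}-\theta^*\|_{\mathbb E}\le\|\bar w_k\|_{\mathbb E}+(L+\lambda^{-1})d_{k+1}.\tag{12}
$$

*2) The step length.* On $\Theta$, the map $\theta\mapsto\theta-\lambda\nabla F(\theta)$ has Lipschitz constant at most $\chi=(1-\mu^2/L^2)^{1/2}<1$. For $k>k_0$, Lemma 3, (10), and (11) give

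$$
\|w_k-w_{k-1}\|_{\mathbb E}\le c\big(u_{k-1}/k+k^{-1.49}+k^{-1/4}d_k\big).
$$

Subtracting two consecutive projected updates, we obtain

$$
d_{k+1}\le(\chi+ck^{-1/4})d_k+cu_{k-1}/k+ck^{-1.49}.\tag{13}
$$

*3) The remainder.* By (10),

$$
r_k=(1-a_k)(r_{k-1}+\Delta_k+\vartheta_k)+a_k(\Delta_k^*+\zeta_k).
$$

Lemma 3 gives $\prod_{l=j+1}^k(1-a_l)\le(j/k)^{1.98}$. The Laplace terms are martingale differences, and $a_{k_0}=1$. Hence

$$
\begin{aligned}
\|r_k\|_{\mathbb E}\le{}&\sum_{j=k_0}^k(j/k)^{1.98}\big(\|\Delta_j\|_{\mathbb E}+a_j\|\Delta_j^*\|_{\mathbb E}\big)\\
&+\Big[\sum_{j=k_0}^k(j/k)^{3.96}\big(\|\vartheta_j\|_{\mathbb E}^2+a_j^2\|\zeta_j\|_{\mathbb E}^2\big)\Big]^{1/2}.
\end{aligned}\tag{14}
$$

*4) Closing the estimates.* Suppose $u_j\le Uj^{-0.49}$ for $k_0\le j<k$, where $U\ge1$. In this paragraph, $c$ is independent of $U$. The coefficient of $d_j$ in (13) is eventually at most $(1+\chi)/2$, and $d_j$ is bounded. Therefore $d_j\le cUj^{-1.49}$ for $j\le k+1$. Substituting this and $\|\Delta_j^*\|_{\mathbb E}\le cj^{-0.9}$ into (11) and (14) gives

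$$
\|r_k\|_{\mathbb E}\le cUk^{-1.24}+ck^{-0.9}.
$$

Lemma 4 gives $\|w_k^0\|_{\mathbb E}\le ck^{-0.99}$. Thus $u_k\le cUk^{-0.9}$, which is at most $Uk^{-0.49}$ beyond an index independent of $U$. By (10) and (11), the finitely many earlier $u_k$ are bounded uniformly over instances. Choosing $U$ to cover them completes the induction.

We now have $u_k\le ck^{-0.9}$ and $d_k\le ck^{-1.49}$. By (12) and (11), $\|\Delta_k^*\|_{\mathbb E}\le ck^{-1.8}$. A second application of (14) gives

$$
\|r_k\|_{\mathbb E}\le ck^{-1.24}.
$$

The vectors $w_{i,k}^0$ are centered and independent across learners. Lemma 4 and (12) therefore yield

$$
\mu\|\theta_{k+1}-\theta^*\|_{\mathbb E}
\le\frac\kappa{mk}\Big(\sum_i(1+x_i(t_k))\Big)^{1/2}+ck^{-1.24}.
$$

For $t_{k+1}\le t<t_{k+2}$, we have $t/t_k\le1+c/k$ and $x_i(t_k)\le x_i(t)$. Squaring proves the theorem, with the initial rounds absorbed into $c$. ∎

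### C. Proof of Lemma 6

We use two classical results.

- *Conditional entropy-power inequality* [20, Ch. 2]. If $G\sim\mathcal N(0,s)$ is independent of $(X,Y)$ and $h(X\mid Y)$ is finite, then $e^{2h(X+G\mid Y)}\ge e^{2h(X\mid Y)}+2\pi es$.
- *Skorokhod embedding* [21, Sec. 37]. A random walk with i.i.d. centered increments distributed as $X$ can be realized as Brownian motion at successive stopping times. The time increments are i.i.d., with mean $\mathbb EX^2$ and second moment at most $4\mathbb EX^4$.

Fix $A>0$, $\rho\in(0,1/2]$, and an integer $\tau_1\ge1/\rho$, to be chosen at the end. Set $\tau_0=0$ and, for $k\ge1$,

$$
\tau_{k+1}=\lceil(1+\rho)\tau_k\rceil,\qquad
\rho_k=1-\frac{\tau_k}{\tau_{k+1}},\qquad
\varphi_k(q)=\frac12\ln\Big(1+\frac{\rho_kq}{1-q}\Big).
$$

Then $\tau_{k+1}\le(1+2\rho)\tau_k$, and

$$
\frac{\ln(\tau_{k+1}/\tau_k)}{1+2\rho}\le\rho_k\le2\rho.\tag{15}
$$

Differentiating $2\varphi_k(q)=\ln(1-(1-\rho_k)q)-\ln(1-q)$ shows that $\varphi_k$ is increasing and convex on $[0,1)$, with $\varphi_k'(q)\le1/(2(1-q))$.

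Fix a learner $i$ and a coordinate $j$. Let $\xi=(\xi_t)$ be the corresponding scalar stream, $p$ its mean, and $S_t=\sum_{s\le t}(\xi_s-p)$.

*1) The cost of following the sampling fluctuation.* In this step, $\mathbf p$ is fixed. Put

$$
q_k=\tau_k^{-1}\,\mathbb E\big(\mathbb E[S_{\tau_k}\mid Y_{\tau_k}]\big)^2,\qquad n_k=\tau_k-\tau_{k-1}.
$$

Embed a walk of $n_k$ increments in Brownian motion, with final stopping time $\sigma$. Since $\mathbb E(\xi_t-p)^4\le4$, its endpoint is coupled to $\mathcal N(0,(1-p^2)n_k)$ with mean-square difference

$$
\mathbb E|\sigma-(1-p^2)n_k|\le4\sqrt{n_k}.
$$

Use this coupling, and fresh auxiliary randomness, to generate a Gaussian variable $G'_k$ from the actual block sum $S_{\tau_k}-S_{\tau_{k-1}}$. Add an independent $\mathcal N(0,p^2n_k)$ variable to obtain $G_k\sim\mathcal N(0,n_k)$. Define

$$
\Psi_k=\sum_{l\le k}G_l,\qquad
q'_k=\tau_k^{-1}\,\mathbb E\big(\mathbb E[\Psi_k\mid Y_{\tau_k}]\big)^2.
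$$

The added Gaussians have conditional mean zero given the transcript. The block coupling errors are independent and centered, with total variance at most $4k\sqrt{\tau_k}$. Since $q_k,q'_k\le1$, it follows that

$$
|q'_k-q_k|\le2\big|\sqrt{q'_k}-\sqrt{q_k}\big|\le4\sqrt k\,\tau_k^{-1/4}.\tag{16}
$$

Data processing and the chain rule give

$$
I(\xi;Y_{\tau_K})\ge\sum_{k=1}^KI(\Psi_k;Y_{\tau_k}\mid Y_{\tau_{k-1}}).
$$

The left side is at most $\tau_K\ln2$, so the entropies below are finite. Let $Q_k=e^{2h(\Psi_k\mid Y_{\tau_k})}/(2\pi e)$ and $Q_0=0$. The Gaussian maximum-entropy bound gives $0<Q_k\le\tau_k(1-q'_k)$.

Because the protocol cannot use future records, $G_k$ is independent of $(\Psi_{k-1},Y_{\tau_{k-1}})$. The entropy-power inequality therefore gives

$$
\begin{aligned}
I(\xi;Y_{\tau_K})
&\ge\frac12\sum_{k=1}^K\ln\frac{Q_{k-1}+n_k}{Q_k}
=\frac12\ln\frac{\tau_1}{Q_K}+\frac12\sum_{k<K}\ln\Big(1+\frac{n_{k+1}}{Q_k}\Big)\\
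&\ge\frac12\sum_{k<K}\ln\Big[\frac{\tau_k}{\tau_{k+1}}\Big(1+\frac{n_{k+1}}{\tau_k(1-q'_k)}\Big)\Big]
=\sum_{k<K}\varphi_k(q'_k).
\end{aligned}\tag{17}
$$

*2) Accuracy forces the transcript to follow the fluctuation.* Now draw the coordinates of $\mathbf p$ independently, with $(1+p)/2\sim\mathrm{Beta}(A/2,A/2)$. Put $\omega=A/(A+1)$, so that $\mathbb Ep^2=1-\omega$.

Let $\mathcal F_t$ be generated by all records through round $t$, all private randomness, and all coordinates of $\mathbf p$ other than $p$. The Beta posterior gives

$$
M_t:=\mathbb E[p\mid\mathcal F_t]=\frac{\sum_{s\le t}\xi_s}{t+A},\qquad
\mathbb E(M_t-p)^2=\frac\omega{t+A},\qquad
\operatorname{Var}(p\mid\mathcal F_t)\le\frac1t.\tag{18}
$$

Take $t=\tau_k$. Let $\hat p=\mathbb E[p\mid Y_t]$ and $d_{ij,k}=\mathbb E(\hat p-p)^2$. Since $\hat p$ is $\mathcal F_t$-measurable, orthogonality gives $d_{ij,k}\ge\omega/(t+A)$ and

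$$
\omega=(t+A)\,\mathbb E[(\hat p-p)(M_t-p)]=\mathbb E[(\hat p-p)(S_t-Ap)].
$$

Condition on $(\mathbf p,Y_t)$ and apply Cauchy–Schwarz. Using $\mathbb E[S_t\mid\mathbf p]=0$ and $A^2\mathbb Ep^2\le A$, we get

$$
\omega^2\le d_{ij,k}\big(\tau_k\,\mathbb E_{\mathbf p}q_k+A\big).
$$

Define $\tilde x_{ij,k}$ by $1+\tilde x_{ij,k}=(\tau_k+A)d_{ij,k}/\omega^2$. Then $\tilde x_{ij,k}\ge1/A$. Together with (16), the last inequality implies

$$
\mathbb E_{\mathbf p}q'_k\ge\frac1{1+\tilde x_{ij,k}}-\frac A{\tau_k}-4\sqrt k\,\tau_k^{-1/4}.
$$

The two error terms are summable. Moreover, $1/(1+\tilde x_{ij,k})\le\omega$, and $\varphi_k$ is $(A+1)/2$-Lipschitz on $[0,\omega]$. Averaging (17) and using Jensen's inequality yields

$$
\mathbb E_{\mathbf p}I(\xi;Y_{\tau_K})
\ge\frac12\sum_{k<K}\ln\Big(1+\frac{\rho_k}{\tilde x_{ij,k}}\Big)-c'
\ge\frac1{2(1+2A\rho)}\sum_{k<K}\frac{\rho_k}{\tilde x_{ij,k}}-c',\tag{19}
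$$

where $c'$ depends only on $A,\rho,\tau_1$. The last step uses $\ln(1+u)\ge u/(1+u)$.

*3) Combining coordinates and learners.* Set $\tilde x_{i,k}=n^{-1}\sum_j\tilde x_{ij,k}$. For fixed $\mathbf p$, the coordinate streams are independent, so $\Lambda_i$ is at least the sum of their mutual informations with the transcript. By (15), (19), and convexity,

$$
\mathbb E_{\mathbf p}\Lambda_i(\tau_K)\ge
\frac n{2(1+2A\rho)(1+2\rho)}\sum_{k<K}\frac{\ln(\tau_{k+1}/\tau_k)}{\tilde x_{i,k}}-nc'.
$$

By Lemma 1(1), the vectors $p_i$ are independent given the transcript, so their posterior variances add. From (7),

$$
\mathcal E(\tau_k)\ge\frac{\kappa^2}{\mu^2m^2n}\sum_{i,j}d_{ij,k}
=\frac{\kappa^2\omega^2}{\mu^2m^2(\tau_k+A)}\sum_i(1+\tilde x_{i,k}).
$$

Choosing first $A$ large, then $\rho$ small, and then $\tau_1$ large proves (8) and (9). ∎

### D. Proof of Theorem 5

For nondecreasing $x$, the integral $\Phi_x(\infty)$ and the series $\sum_k1/x(2^k)$ and $\sum_k1/(kx(k^2))$ converge or diverge together.

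*1) Convergent integral.* Define $\underline x(t)=\inf_{1\le s\le t}x(s)(t/s)^{0.01}$. This function is admissible and satisfies $x(1)\le\underline x\le x$. Also,

$$
\frac1{\underline x(2^k)}\le\sum_{j=0}^k\frac{2^{0.01(j+1-k)}}{x(2^j)},
$$

so $\Phi_{\underline x}(\infty)<\infty$. Run Algorithm 1 with $x_i=M\underline x$, where $M\ge1$. Theorem 2 gives $\mathcal E(t)=O(x(t)/t)$.

Let $I_k$ be learner $i$'s leakage when all pairs $(g,g')$ through stage $k$ are released. Use (4) for $g'_k$. For $g_k$, center the reference law at $\nabla f_i(\theta_k)$. Lemma 2 bounds the second moment of this shift by $c(1+I_{k-1})/k^2$. The proof of Lemma 3 gives $\sigma_k^2\ge M\underline x(k^2)/(ck)$. Hence

$$
1+I_k\le(1+I_{k-1})\Big(1+\frac c{Mk\,\underline x(k^2)}+\frac{ck^{-1.3}}{\nu_i^2}\Big),
$$

where $c$ is independent of $M$ and of all the $\nu_j$. The infinite product tends to one as $M,\nu_i\to\infty$. Large enough values give both $\sup_kI_k\le\delta/m$ and the required LDP budget.

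*2) Divergent integral.* Give $\mathbf p$ the uniform prior, which is the case $A=2$ of (18). Fix learner $i$ and its first coordinate, with mean $p$. For $k\ge1$, put

$$
v_k=\frac1{x(2^k)},\qquad V_K=\sum_{k\le K}v_k,\qquad
H_k=\frac{\mu m\sqrt n}{\kappa}[\hat\theta_{2^k}-\theta^*]_1.
$$

Then $v_k\le c$, $V_K\to\infty$, and $\mathbb EH_k^2\le c/(2^kv_k)$. For a candidate dataset with first coordinates $(\xi'_t)$, define

$$
W_k=\frac{\sum_{t\le2^k}\xi'_t}{2^k+2}-p,\qquad
Z_K=\sum_{k\le K}2^kv_kH_kW_k.
$$

Suppose the candidate is an independent copy. Given $\mathbf p$, the sequences $(H_k)$ and $(W_k)$ are independent. For $k\le l$,

$$
0\le\mathbb E[W_kW_l\mid\mathbf p]=\frac{2^k(1-p^2)+4p^2}{(2^k+2)(2^l+2)}\le2^{-l}.
$$

Cauchy–Schwarz therefore gives

$$
\mathbb EZ_K^2\le c\sum_{k,l\le K}\sqrt{v_kv_l}\,2^{-|k-l|/2}\le cV_K.\tag{20}
$$

Now suppose the candidate is $\mathcal D_i$. Then $W_k=M_{2^k}-p$. By (7), the unknown $p$ cancels in $U_k=H_k-W_k$, so $U_k$ is $\mathcal F_{2^k}$-measurable. Orthogonality gives $\mathbb EU_k^2\le\mathbb EH_k^2$. For $k\le l$, (18) gives

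$$
\mathbb E[W_kW_l\mid\mathcal F_{2^l}]=\operatorname{Var}(p\mid\mathcal F_{2^l})\le2^{-l}.
$$

The calculation in (20) thus bounds the second moment of $\sum_{k\le K}2^kv_kU_kW_k$ by $cV_K$.

The remaining part of $Z_K$ is $Z'_K=\sum_{k\le K}2^kv_kW_k^2$. Since $\mathbb E[2^kW_k^2\mid\mathbf p]\to1-p^2$, we have

$$
\mathbb E[Z'_K\mid\mathbf p]/V_K\to1-p^2.
$$

Also, $(2^k+2)W_k=S_{2^k}-2p$ has independent centered increments given $\mathbf p$. For $k\le l$, this implies

$$
\operatorname{Cov}(2^kW_k^2,2^lW_l^2\mid\mathbf p)
=\frac{2^{k+l}\operatorname{Var}\big((S_{2^k}-2p)^2\mid\mathbf p\big)}{(2^k+2)^2(2^l+2)^2}
\le c\,2^{k-l}.
$$

Consequently, $\operatorname{Var}(Z'_K\mid\mathbf p)\le cV_K$.

Choose increasing indices $K_j$ with $V_{K_j}\ge j^2$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely,

$$
\frac{Z_{K_j}}{V_{K_j}}\longrightarrow
\begin{cases}
1-p^2,&\text{for the true dataset},\\
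0,&\text{for an independent copy}.
\end{cases}
$$

By Fubini's theorem, both statements hold with probability one for almost every fixed $\mathbf p$. The two limits differ whenever $|p|<1$, which gives the required test. ∎
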